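# Age upon Decisions with Announced Decision Epochs: When Random Beats Deterministic

Claude

*Autonomous unpublished manuscript*

## Abstract

A sensor sends updates to a monitor through a first-come-first-served (FCFS) queue without feedback. The service times are i.i.d. with a light-tailed and mildly regular density. The decision epochs of the monitor are announced in advance, and the average age upon decisions (AuD) is minimized over all arrival processes that are jointly stationary with them. Let $A^*$ be the smallest average age of information and $\nu$ the decision rate. We prove the following.

1. With periodic decisions, the minimum average AuD is $A^*-O(\nu^{-2})$.
2. With renewal decisions of a fixed shape and coefficient of variation $c\in(0,\infty)$, it is $A^*-(\kappa+o(1))(c^2/\nu)^{2/3}$ as $\nu\to\infty$. The constant $\kappa$ depends only on the service law and is given by a Brownian variational problem. It is positive unless the service time modulo the age-optimal period is uniform.
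3. With Poisson decisions and $\kappa>0$, no deterministic (zero-entropy) arrival process is optimal at any decision rate.
4. With exponential service, periodic decisions are strictly better than Poisson decisions at all sufficiently low rates, and strictly worse at all sufficiently high rates.

## I. Introduction

Many Internet of Things (IoT) systems use their data only at isolated moments, for example when a controller acts or an estimate is published. The age of information (AoI) [3] measures freshness at all times. The age upon decisions [1], [2] measures it only at these decision epochs.

Dong, Chen, Liu, Fan and Letaief [1] asked whether the arrival and decision processes of such an update-and-decide system should be random or deterministic. Without timing information, they recommend periodic arrivals and Poisson decisions. With timing information, they propose making both processes periodic and tuning the offset between them.

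### A. Motivations

The comparison in [1] lets periodic decisions be coordinated with the arrivals, but keeps random decisions independent of them. Random decisions can be coordinated too.

*Example 1:* A gateway draws its evaluation times at random and distributes the timetable to a sensor ahead of time. The sensor receives no acknowledgements and never sees the queue. It can still time its updates against the timetable. ∎

We therefore give both kinds of decision process the same advantage, and let the sensor use its best schedule against each. This leads to an optimization over arbitrarily dependent arrival processes, for which renewal formulas are not available. It also changes the answer: at high decision rates, both processes should be random.

### B. Main Contributions

All results assume an FCFS queue without feedback and Assumptions A1–A3 of Section III.

- *A two-thirds law.* We find the exact leading gain over $A^*$ for renewal decisions with positive finite variance at high rates (Theorem 2). It has order $\nu^{-2/3}$, except for one explicit class of service laws. Periodic decisions gain only $O(\nu^{-2})$ (Theorem 1).
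- *What the sensor needs.* For Poisson decisions, outside the exceptional class, an optimal arrival process cannot have zero entropy (Corollary 1). The advance notice needed for a gain of order $\nu^{-2/3}$ has order $\nu^{1/3}$ (Proposition 2).
- *A reversal.* For exponential service, periodic decisions beat Poisson decisions at low rates and lose to them at high rates (Theorem 3 and Corollary 2).

### C. Organization

Section II reviews related work and Section III gives the model. Sections IV and V treat deterministic and random decisions, respectively. Section VI concludes. The longer proofs are in the Appendix.

## II. Related Work

AuD was introduced in [2]. When Poisson decisions are independent of the queue, the average AuD equals the average AoI at every decision rate [1]. Service laws were compared in [4] and bufferless systems in [5]. These works compare specified families of processes.

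The same metric appears as query age of information [6], [7]. The closest optimization result is that of Ildiz et al. [7], whose model has delivery feedback. They show that causally observed Poisson queries give no gain over the optimal AoI, and that periodic queries do at least as well. We show that, without feedback and with advance notice, Poisson decisions can do strictly better than periodic ones.

Talak et al. [8] proved that periodic arrivals minimize the AoI of the $G/M/1$ queue among renewal arrivals. As a tool, we prove a quantitative statement of this kind for stationary arrivals and general service (Proposition 1).

The balance behind the exponent $2/3$ is the weak-pinning heuristic of Larkin [9] and of Fukuyama and Lee [10]. Our limiting action is the one that E, Khanin, Mazel and Sinai [11] use for the randomly forced Burgers equation on a circle. Our contribution is to prove that the AuD problem converges to this variational problem, with a converse valid for every admissible schedule.

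## III. System Model

Update $k$ is generated at $t_k$ and enters an infinite FCFS buffer. It waits for a time $W_k$, is served for a time $S_k$, and reaches the monitor at $t_k'=t_k+W_k+S_k$. We write $X_k=t_k-t_{k-1}$. Decisions are made at epochs $\tau_j$, and $Z_j=\tau_j-\tau_{j-1}$. The age at time $u$ is
$$\Delta(u)=u-\max\{t_k:t_k'\le u\}.$$

We make three assumptions.

- **A1.** The $S_k$ are i.i.d. with mean $1/\mu$, and are independent of the arrivals and decisions. Their density $f$, extended by zero to $\mathbb R$, satisfies $\int e^{\epsilon u}|df(u)|<\infty$ for some $\epsilon>0$. It is continuous and positive on $(1/\mu,s_{\max})$, where $s_{\max}\le\infty$ is the right end of its support.
- **A2.** The decisions form a stationary renewal process with $Z_j=\hat Z_j/\nu$. The law of $\hat Z_j>0$ does not depend on $\nu$, and has mean $1$ and variance $c^2<\infty$.
- **A3.** The arrivals form a simple point process on $\mathbb R$ that is jointly stationary with the decisions. We call such a process *admissible*.

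A1 covers exponential, shifted exponential, Erlang, hyperexponential and uniform service. In A2, periodic decisions have $c=0$ and Poisson decisions have $c=1$. A3 allows any arrival rate and any dependence on past and future decisions.

**Definition 1.** The average AoI is $\bar\Delta=\mathbb E[\Delta(0)]$, and the average AuD is
$$\bar\Delta_{\rm D}=\frac1\nu\,\mathbb E\sum_{0<\tau_j\le1}\Delta(\tau_j).\tag{1}$$
The minimum average AuD $\Delta^*(\nu)$ is the infimum of $\bar\Delta_{\rm D}$ over admissible arrival processes. We write $\Delta^*_{\rm per}(\nu)$ for periodic decisions and $\Delta^*_{\rm Poi}(\nu)$ for Poisson decisions.

By the ergodic theorem, (1) is the expectation of the long-run average used in [1]. If the arrivals are independent of the decisions, then $\bar\Delta_{\rm D}=\bar\Delta$.

Throughout, $C$ denotes positive constants that depend only on the laws of $S_k$ and $\hat Z_j$.

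## IV. Average AuD with Deterministic Decisions

### A. Queueing Analysis

Let $S^{(j)}$ be a sum of $j$ service times, and let $f_j$ be its density. With periodic arrivals of period $x>1/\mu$, the average AoI is
$$A(x)=\frac x2+\frac1\mu+w(x),\qquad w(x)=\sum_{j\ge1}\frac1j\,\mathbb E\big(S^{(j)}-jx\big)^+,\tag{2}$$
where $w(x)$ is the mean waiting time, given by Spitzer's formula [12].

The function $m(x)=-w'(x)=\sum_j\Pr\{S^{(j)}>jx\}$ decreases continuously and strictly from $\infty$ to $0$ on $(1/\mu,s_{\max})$. Hence $A$ has a unique minimizer $p$, determined by $m(p)=1/2$. We put
$$A^*=A(p),\qquad \gamma=A''(p)=\sum_{j\ge1}jf_j(jp)>0,\qquad \omega=\frac{2\pi}p.\tag{3}$$

**Proposition 1.** Every admissible arrival process with $\bar\Delta<\infty$ satisfies
$$\mathbb E\sum_{0<t_k\le1}(X_k-p)^2\le C(\bar\Delta-A^*).$$
In particular, $\bar\Delta\ge A^*$.

*Proof:* See Appendix A. ∎

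Thus $A^*-\Delta^*(\nu)$ is exactly the value of knowing the decision epochs.

### B. Minimum AuD with Periodic Decisions

**Theorem 1.** Under A1, for every $\nu>0$,
$$A^*-\frac1{16\nu^2}\int|df|\ \le\ \Delta^*_{\rm per}(\nu)\ \le\ A^*.$$

*Proof:* See Appendix B. ∎

For exponential service, no schedule gains more than $\mu/(8\nu^2)$. This covers every choice of offset and every non-periodic schedule.

## V. Average AuD with Random Decisions

### A. High Decision Rates

Let $T^*$ be the stationary system time under arrivals of period $p$, and put
$$\alpha_n=\frac{\mathrm i}{n\omega}\,\mathbb E\big[e^{-\mathrm in\omega T^*}\big],\qquad n\ge1.\tag{4}$$
These are the Fourier coefficients of the expected age over one period.

Let $B_1,B_2,\dots$ be independent standard complex Brownian motions, with $\mathbb E|B_n(r)|^2=r$. For $\Lambda>0$, $n_0\ge1$ and a real path $\psi\in H^1[0,K]$, define the action
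$$\mathcal S(\psi)=\frac\Lambda2\int_0^K\dot\psi^2\,dr+2\,\mathrm{Re}\sum_{n\le n_0}\alpha_n\int_0^Ke^{-\mathrm in\omega\psi(r)}\,dB_n(r).\tag{5}$$
As in [11], the stochastic integrals are defined pathwise by integration by parts.

The quantity $F(K)=-\mathbb E\inf_\psi\mathcal S(\psi)$ is nonnegative, locally bounded and subadditive. We can therefore define
$$\kappa_{n_0}(\Lambda)=\lim_{K\to\infty}\frac{F(K)}K=\inf_{K>0}\frac{F(K)}K,\qquad \kappa=\sup_{n_0}\kappa_{n_0}(\gamma p^2).\tag{6}$$
By Jensen's inequality, $\kappa_{n_0}$ is nondecreasing in $n_0$. Brownian scaling gives $\kappa_{n_0}(\Lambda)=\Lambda^{-1/3}\kappa_{n_0}(1)$.

**Theorem 2.** Assume A1–A3 with $c>0$. Then $\kappa<\infty$ and, as $\nu\to\infty$,
$$\Delta^*(\nu)=A^*-\big(\kappa+o(1)\big)\Big(\frac{c^2}\nu\Big)^{2/3}.\tag{7}$$
Moreover,
$$\kappa\ge\sup_{n\ge1,\ r>0}\ \frac1{2r}\Big(|\alpha_n|\sqrt{\pi r}-\frac{\gamma p^2\pi^2}{6n^2\omega^2r}\Big),\tag{8}$$
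and $\kappa=0$ if and only if $S_k$ modulo $p$ is uniformly distributed.

*Proof:* See Appendices C and D. ∎

We make three observations, assuming $\kappa>0$.

i) By Theorems 1 and 2, every renewal decision process with $0<c<\infty$ beats the periodic one at all sufficiently high rates.

ii) To leading order, the decision law matters only through $c^2$, and more variability gives a smaller AuD.

iii) The exponent has an informal explanation. Over a window of length $H$, chance fluctuations of the decisions favor one offset of the periodic schedule by about $\sqrt{c^2/(\nu H)}$. Drifting to that offset changes the inter-arrival times by about $1/H$, which costs about $1/H^2$. The two balance at $H\approx(\nu/c^2)^{1/3}$. The schedules constructed in Appendix D drift in this way.

*Example 2:* For exponential service, $T^*$ is exponential, so every $\alpha_n$ is nonzero. Here $p\approx1.93/\mu$ and $A^*\approx2.25/\mu$, and the lower bound (8) is about $0.017\mu^{-1/3}$. ∎

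### B. Randomness and Advance Notice

Call an arrival process *deterministic* if its time shift has zero entropy. This includes all periodic and quasi-periodic schedules, however their offsets are coupled to the decisions.

**Corollary 1.** Assume A1, Poisson decisions and $\kappa>0$. Then $\Delta^*_{\rm Poi}(\nu)$ is nondecreasing in $\nu$ and strictly below $A^*$ for every $\nu>0$. Every deterministic admissible arrival process has $\bar\Delta_{\rm D}\ge A^*$, and so is not optimal.

*Proof:* Independent thinning of the decisions preserves the Poisson property, admissibility and the value of (1). This gives monotonicity, and Theorem 2 then gives the strict inequality.

The unit time shift of a Poisson process is a Bernoulli shift. Every stationary coupling of a Bernoulli shift with a zero-entropy system is the independent coupling [14]. A deterministic arrival process therefore has $\bar\Delta_{\rm D}=\bar\Delta\ge A^*$. ∎

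Say that an arrival process *uses notice $H$* if, for every $s$, the arrivals up to $s$ are independent of the decisions after $s+H$.

**Proposition 2.** Assume A1 and Poisson decisions. Admissible processes that use notice $o(\nu^{1/3})$ have $\bar\Delta_{\rm D}\ge A^*-o(\nu^{-2/3})$. Conversely, for each $\epsilon>0$ there is a $K$ such that notice $K\nu^{1/3}$ achieves $\bar\Delta_{\rm D}\le A^*-(\kappa-\epsilon)\nu^{-2/3}$ for all large $\nu$.

*Proof:* See Appendix E. ∎

### C. Low Decision Rates

For a fixed locally finite set $t$ of arrival epochs, let $a_t(u)$ be the expected age at time $u$. Let $a^*=\inf_ta_t(0)$ be the best expected age at one isolated decision. Clearly $\Delta^*(\nu)\ge a^*$.

**Theorem 3.** For exponential service there is an $\epsilon>0$ such that, for all sufficiently small $\nu$,
$$\Delta^*_{\rm per}(\nu)\le a^*+e^{-\epsilon/\nu},\qquad \Delta^*_{\rm Poi}(\nu)\ge a^*+\epsilon\nu.$$

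*Proof:* See Appendix F. ∎

Theorems 1–3 together give the following answer to the question of [1] when timing information is available.

**Corollary 2.** For exponential service there are $0<\nu_1\le\nu_2<\infty$ such that
$$\Delta^*_{\rm per}(\nu)<\Delta^*_{\rm Poi}(\nu)\ \text{ for }\nu<\nu_1,\qquad \Delta^*_{\rm Poi}(\nu)<\Delta^*_{\rm per}(\nu)\ \text{ for }\nu>\nu_2.$$

## VI. Conclusion

We have determined, to leading order at high decision rates, the value of announcing renewal decision epochs to a sensor without feedback. Outside one explicit class of service laws, random decisions offer a gain of order $\nu^{-2/3}$, while periodic decisions offer $O(\nu^{-2})$. The sensor collects this gain with a nearly periodic schedule whose offset drifts with the decisions. For exponential service, the ranking of Poisson and periodic decisions is reversed at low rates.

We have not found a closed form for $\kappa$, nor shown that the two curves in Corollary 2 cross only once. Service laws with atoms and systems with feedback are not covered.

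## Appendix

We write $\mathbb E_S$ for expectation over the service times only. For a quantity $c_k$ attached to update $k$ in a shift-invariant way, put $\langle c_k\rangle=\mathbb E\sum_{0<t_k\le1}c_k$. We use the Palm identities [15]
$$\langle c_{k-l}\rangle=\langle c_k\rangle,\qquad \big\langle\xi(t_{k-1},t_k]\big\rangle=\mathbb E\,\xi(0,1],$$
the second for any jointly stationary random measure $\xi$. In particular, $\langle X_k\rangle=1$. We put
$$y_k=X_k-p,\qquad \mathcal E=\bar\Delta-A^*,\qquad \Phi(v)=A(p+v)-A^*.$$

Let $D(s)=t_k'$ for $s\in(t_{k-1},t_k]$. By the FCFS order,
$$\Delta(u)=\int_{-\infty}^u1\{D(s)>u\}\,ds.$$
Let $N$ be the counting function of the decisions, with $N(0)=0$, and let $M(s)=N(s)/\nu-s$. Fubini's theorem and stationarity give
$$\bar\Delta=\mathbb ED(0)=\big\langle X_k^2/2+X_k(1/\mu+\mathbb E_SW_k)\big\rangle,\qquad \bar\Delta_{\rm D}=\mathbb E\big[D(0)+M(D(0))\big].\tag{9}$$

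### A. Proof of Proposition 1

*1) The periodic queue.* Let $U_{k,j}(x)=\sum_{i=1}^j(S_{k-i}-x)$ for $j\ge0$. Let $I_k(x)$ be the almost surely unique $j$ that maximizes it. This index is nonincreasing in $x$. The Sparre Andersen–Spitzer identity [12] states that
$$\mathbb E\,\zeta^{I_k(x)}=\exp\sum_{j\ge1}\frac{\zeta^j-1}j\Pr\{S^{(j)}>jx\}.$$

By A1 and exponential tilting, $\Pr\{S^{(j)}>jx\}$ and $f_j(jx)$ decay geometrically in $j$, uniformly for $x$ near $p$. This justifies (3). It also shows that, for some $\zeta>1$, the generating function above is finite and Lipschitz in $x$ near $p$.

Put $q_l(x)=\Pr\{I_k(x)>l\}$. Each $q_l$ is monotone in $x$, and $\sum_lq_l(x)\zeta^l=(\mathbb E\zeta^{I_k(x)}-1)/(\zeta-1)$. Hence there are $\theta\in(0,1)$ and $0<\delta_0<\min(p/2,\,p-1/\mu)$ such that
$$\sum_{l\ge0}q_l(x)=m(x),\qquad q_l(x)\le C\theta^{2l},\qquad |q_l(x)-q_l(x')|\le C\theta^{2l}|x-x'|\tag{10}$$
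for $x,x'\in[p-\delta_0,p+\delta_0]$.

We omit the argument $x$ when $x=p$. Then $\sum_lq_l=1/2$. Also $q_1>0$, because $I_k\ge2$ whenever $S_{k-1}$ and $S_{k-2}$ both exceed $p$. Let $W_k^*=\max_jU_{k,j}$.

*2) An identity.* For arbitrary arrivals, Lindley's recursion gives
$$W_k=\sup_{j\ge0}\Big(U_{k,j}-\sum_{l<j}y_{k-l}\Big).\tag{11}$$
Let $W_k^\circ=W_k^*-\sum_{l<I_k}y_{k-l}$ be the term with $j=I_k$. Define
$$J_k=\mathbb E_S[W_k-W_k^\circ]=\mathbb E_SW_k-w(p)+\sum_lq_ly_{k-l}\ \ge0.\tag{12}$$

If $\bar\Delta<\infty$, the waiting times are finite, so the arrival rate is at most $\mu$. By (9), $\langle y_k^2\rangle<\infty$. Substituting (12) into (9) gives
$$\mathcal E=\Big\langle(p+y_k)\sum_lq_l(y_k-y_{k-l})+X_kJ_k\Big\rangle.$$
By shift invariance,
$$\mathcal E=\langle e_k\rangle,\qquad e_k=\frac12\sum_lq_l(y_k-y_{k-l})^2+X_kJ_k\ \ge0.\tag{13}$$

*3) The lower bound.* The event $\{I_{k-1}=0\}$ has probability $1-q_0>1/2$ and is independent of $S_{k-1}$. On this event $I_k=1\{S_{k-1}>p\}$, so
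$$W_k-W_k^\circ\ge|S_{k-1}-X_k|\;1\{S_{k-1}\text{ lies between }p\text{ and }X_k\}.$$
Since $f$ is bounded below near $p$, we get $J_k\ge C^{-1}\min(y_k^2,|y_k|)$.

Call $k$ *short* if $X_k<1/(2\mu)$. For every index that is not short, it follows that $y_k^2\le CX_kJ_k\le Ce_k$.

Runs of short indices are finite, because the stationary queue is stable. Suppose that a run of length $j\ge1$ is followed by a non-short index $k$. By (11), $\mathbb E_SW_k\ge j/(2\mu)-X_k$. Since every $y_i\ge-p$, (12) gives $J_k\ge j/(2\mu)-X_k-A^*$. Hence $j\le C(e_k+1)$.

Moreover, $|y_{k-1}|\ge1/(2\mu)$, so
$$1\le C\big(y_k^2+(y_k-y_{k-1})^2\big)\le Ce_k.$$
The run therefore contributes at most $jp^2\le Ce_k$ to $\sum_iy_i^2$. This proves $\langle y_k^2\rangle\le C\mathcal E$. ∎

For later use, put $z_k=\sum_{l\ge0}\theta^ly_{k-l}^2$. Then $\langle z_k\rangle\le C\mathcal E$.

### B. Proof of Theorem 1

Independent arrivals of period $p$ give the upper bound.

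Let $R(s)$ be the time from $s$ to the first decision after $s$. For periodic decisions, $M(s)=\tilde R(s)-\tilde R(0)$, where $\tilde R=R-1/(2\nu)$. This sawtooth satisfies $\mathbb E\tilde R(0)=0$, and it has a periodic primitive bounded in absolute value by $1/(16\nu^2)$. Integration by parts gives
$$\big|\mathbb E_S\tilde R(b+S_k)\big|\le\frac1{16\nu^2}\int|df|\qquad\text{for every }b.$$
The time $D(0)$ is a service start time plus an independent service time. The lower bound now follows from (9) and Proposition 1. ∎

### C. Reduction to the Offset of the Schedule

From now on $c>0$. Put
$$\sigma^2=c^2/\nu,\qquad L=\sigma^{-2/3},$$
so that $L^{-2}=(c^2/\nu)^{2/3}$.

*1) The decision noise.* The process $Y=M-R$ is constant between decisions and jumps by $1/\nu-Z_{j+1}$ at $\tau_j$. It has stationary increments. It is a martingale if $Z_{j+1}$ is revealed at time $\tau_j$. For deterministic $g$,
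$$\mathbb E\Big|\int g\,dY\Big|^2=\sigma^2\int|g|^2.\tag{14}$$

For $0<\eta<1$, define
$$\Omega(s)=\sup_{u\in\mathbb R}\frac{|Y(s+u)-Y(s)|}{1+|u|},\qquad Q_\eta(s)=\sup_{u\ge0}\big(M(s)-M(s+u)-\eta u\big).$$
We have $\Omega(s')\le C\Omega(s)$ whenever $|s-s'|\le2p$. We also have
$$\mathbb ER(0)=\frac{1+c^2}{2\nu},\qquad \mathbb E\,\Omega(0)^2\le C\sigma^2,\qquad \mathbb EQ_\eta(0)\le\frac C{\eta\nu}.\tag{15}$$
The second bound is Doob's inequality on the intervals $[-2^j,2^j]$, summed over $j\ge0$.

For the third, $Q_\eta(0)$ is at most $R(0)$ plus the maximum of a random walk with steps $(1-\eta)Z_j-1/\nu$. By Kingman's bound [13], the mean of this maximum is at most the step variance divided by twice the absolute drift. This is at most $\sigma^2/(2\eta)$.

By (9), $\bar\Delta_{\rm D}\ge\bar\Delta/2-\mathbb EQ_{1/2}(0)$. We may therefore restrict attention to arrival processes with $\bar\Delta<\infty$.

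*2) The periodic age profile.* Put
$$h(u)=(u+p)\,1\{-p<u\le0\}+p\Pr\{T^*>u\}\,1\{u>0\},$$
$$\bar h(u)=\sum_{j\ge0}h(u+jp),\qquad \alpha(u)=\sum_{j\in\mathbb Z}h(u+jp).$$
Then $\alpha(u)$ is the expected age at time $u$ when the arrivals are $p\mathbb Z$, and $\bar h=\alpha$ on $(-\infty,0]$.

By A1, $h$ is Lipschitz and $|dh'|$ is a finite measure with an exponential tail. Integrating by parts shows that the Fourier coefficients of $\alpha$ are those in (4), and that $|\alpha_n|\le C/n^2$.

Let $\varphi(u)=t_k$ for $u\in(t_{k-1},t_k]$. By stationarity,
$$\mathcal P_n=\frac1H\,\mathbb E\int_{(0,H]}e^{\mathrm in\omega(u-\varphi(u))}\,dY(u)$$
does not depend on $H$. The mean variation of $Y$ per unit time is at most $2$, so $|\mathcal P_n|\le2$. Since $dY$ has mean zero,
$$\mathcal P:=\mathbb E\int_{(0,1]}\alpha(u-\varphi(u))\,dY(u)=2\,\mathrm{Re}\sum_{n\ge1}\alpha_n\mathcal P_n.$$

**Lemma 1.** Let $0<\eta<1$. Every admissible process with $\bar\Delta<\infty$ satisfies
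$$\bar\Delta_{\rm D}-A^*\ge(1-C\eta)\mathcal E+\mathcal P-\frac C{\eta\nu}.$$
If $|y_k|\le\delta_0$ for all $k$, then also
$$\bar\Delta_{\rm D}-A^*\le(1+C\eta)\mathcal E+\mathcal P+\frac C{\eta\nu}.$$

*Proof:* Write $\int_k$ for integration over $(t_{k-1},t_k]$. By (9),
$$\bar\Delta_{\rm D}-A^*=\mathcal E+\langle\Gamma_k\rangle,\qquad \Gamma_k=\int_k\big(\mathbb E_SM(t_k')-M(s)\big)\,ds.$$
Fix $k$, and put $Y_0(u)=Y(t_{k-1}+u)-Y(t_{k-1})$ and $\Omega_k=\Omega(t_{k-1})$. For any exponentially decaying function $g$ of bounded variation, integration by parts gives
$$\Big|\int_{u>0}g\,dY_0\Big|\le\Omega_k\int_{u>0}(1+u)\,|dg(u)|.\tag{16}$$

*Step 1: a telescoping form of $\mathcal P$.* Let $G(t)=\int_{u>t}\bar h(u-t)\,dY(u)$ and
$$\Pi_k=\int_k\alpha(u-t_k)\,dY(u)+G(t_k)-G(t_{k-1}).$$
Then $\Pi_k=\Pi(X_k)$, where
$$\Pi(x)=\int_{u>0}\big[\bar h(u-x)-\bar h(u)\big]\,dY_0(u).$$
We have $\Pi(0)=0$. Applying (16) to translates of $\bar h'$ shows that $\Pi$ is $C\Omega_k$-Lipschitz on $[0,2p]$. For $X_k\le2p$, this gives
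$$|\Pi_k|\le C\int_k\Omega(s)\,ds.\tag{17}$$
For $X_k>2p$, (17) follows from $|G(t)|\le C\Omega(t)$, after cutting $(t_{k-1},t_k]$ into pieces with lengths in $[p,2p]$ and integrating by parts on each.

The difference $G(t_k)-G(t_{k-1})$ is thus integrable. Its mean is zero, as one sees by truncating $G$ and using dominated convergence. Hence $\langle\Pi_k\rangle=\mathcal P$.

*Step 2: indices with $|y_k|\le p/2$.* Let $\Gamma_k^Y$ be $\Gamma_k$ with $Y$ in place of $M$. Put $g(b)=\int Y_0(b+u)f(u)\,du$. By A1,
$$|g(b)|+|g'(b)|\le C\Omega_k(1+b)\qquad\text{for almost every }b\ge0.$$
Since $\bar h(u-p)-\bar h(u)=h(u-p)$, we have
$$\Gamma_k^Y=X_k\,\mathbb E_S\,g(X_k+W_k)-\int_0^{X_k}Y_0,\qquad \Pi(p)=p\,\mathbb E_S\,g(p+W_k^*)-\int_0^pY_0.$$

Let $V=|W_k-W_k^*|$. Using the bound on $g'$ when $V\le1$, and the bound on $g$ otherwise,
$$|g(X_k+W_k)-g(X_k+W_k^*)|\le C\Omega_k\big[(1+W_k^*)\min(1,V)+V\big].$$
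Next,
$$V\le(W_k-W_k^\circ)+\sum_{l<I_k}|y_{k-l}|.$$
The first term has $\mathbb E_S$-mean $J_k$. The second has $L^2$ norm at most $\sum_l\sqrt{q_l}\,|y_{k-l}|\le C\sqrt{z_k}$. So
$$\mathbb E_S\min(1,V)^2\le C(J_k+z_k),\qquad \mathbb E_SV\le J_k+C\sqrt{z_k}.$$
The remaining differences between $\Gamma_k^Y$, $\Pi(p)$ and $\Pi_k$ are at most $C\Omega_k|y_k|$. The Cauchy–Schwarz inequality now gives
$$|\Gamma_k^Y-\Pi_k|\le C\Omega_k\big(\sqrt{z_k+J_k}+J_k\big).\tag{18}$$

*Step 3: the lower bound.* We claim that every $k$ satisfies
$$\Gamma_k\ge\Pi_k-C\eta(z_k+X_kJ_k)-\int_k\Big(R+Q_\eta+\frac C\eta\Omega^2\Big)ds.\tag{19}$$
If $|y_k|\le p/2$ and $\Omega_k\le\eta$, this follows from (18), Young's inequality and $\Gamma_k\ge\Gamma_k^Y-\int_kR$.

For every other $k$, either $|y_k|>p/2$ or $\int_k\Omega^2\ge\eta^2/C$ with $X_k\le3p/2$. In both cases
$$X_k+X_k^2\le Cy_k^2+C\eta^{-2}\int_k\Omega^2.$$
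By (12), $\mathbb E_S[W_k+S_k]\le J_k+A^*$. The definition of $Q_\eta$ and (17) then give
$$\Gamma_k\ge-\eta X_k(X_k+J_k+A^*)-\int_kQ_\eta,\qquad |\Pi_k|\le C\eta X_k+\frac C\eta\int_k\Omega^2.$$
These three inequalities imply (19). Averaging (19), and using (13), (15) and $\langle z_k\rangle\le C\mathcal E$, proves the lower bound.

*Step 4: the upper bound.* Suppose that all $|y_k|\le\delta_0$. Then $W_k\le\max_jU_{k,j}(p-\delta_0)$, which has an exponential moment. Hence $J_k\le C$, and (18) gives
$$\langle|\Gamma_k^Y-\Pi_k|\rangle\le C\eta\mathcal E+C\sigma^2/\eta.$$
Given the arrivals, the density of $t_k'$ at $u\ge t_k$ is at most $Ce^{-(u-t_k)/C}$. The sum of these densities over $k$ is bounded. Therefore
$$\langle\Gamma_k-\Gamma_k^Y\rangle\le\langle X_k\mathbb E_SR(t_k')\rangle\le C\,\mathbb ER(0).$$
This proves the upper bound. ∎

**Lemma 2.** For each $n_0\ge0$, uniformly over admissible processes with $\bar\Delta<\infty$, as $\nu\to\infty$,
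$$\sum_{n>n_0}|\alpha_n\mathcal P_n|\le\Big(\frac C{\sqrt{n_0+1}}+o(1)\Big)\big(L^{-2}+L^{-1}\sqrt{\mathcal E}\big).$$

*Proof:* Let $H\ge p$ and $\mathcal K=\{k:0<t_{k-1}<H\}$. Put $b_n(u)=\int_{(0,u]}e^{\mathrm in\omega v}\,dY(v)$. Summation by parts gives
$$\int_{(0,H]}e^{-\mathrm in\omega\varphi}\,db_n=e^{-\mathrm in\omega\varphi(H)}b_n(H)-\sum_{k\in\mathcal K}b_n(t_{k-1})\big(e^{-\mathrm in\omega t_k}-e^{-\mathrm in\omega t_{k-1}}\big).\tag{20}$$
The last difference has modulus at most $n\omega d_k$, where
$$d_k=\min(|y_k|,X_k,p)\le C|y_k|\sqrt{\min(X_k,p)}.$$
Since $\sum_{\mathcal K}\min(X_k,p)\le H+p$, the Cauchy–Schwarz inequality gives
$$\Big|\int_{(0,H]}e^{-\mathrm in\omega\varphi}\,db_n\Big|\le\sup_{[0,H]}|b_n|\cdot\Big(1+Cn\Big(H\sum_{\mathcal K}y_k^2\Big)^{1/2}\Big).\tag{21}$$
By (14), Doob's inequality and Proposition 1,
$$|\mathcal P_n|\le C\sigma\big(H^{-1/2}+n\sqrt{H\mathcal E}\big).$$
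The choice $H=p+L/n$ yields
$$|\mathcal P_n|\le C\sqrt n\,\big(L^{-2}+L^{-1}\sqrt{\mathcal E}\big)+Cn\sigma\sqrt{\mathcal E}.$$
Use this bound for $n\le\sigma^{-2}$, and $|\mathcal P_n|\le2$ for larger $n$. The lemma follows from $|\alpha_n|\le C/n^2$, $\sigma\log(1/\sigma)=o(L^{-1})$ and $\sigma^2=o(L^{-2})$. ∎

Combining the two lemmas, there is a constant $C_1$ with the following property. For $n_0\ge\eta^{-2}$ and all large $\nu$,
$$\bar\Delta_{\rm D}-A^*\ge(1-C_1\eta)\mathcal E+2\,\mathrm{Re}\sum_{n\le n_0}\alpha_n\mathcal P_n-C_1\eta L^{-2}.\tag{22}$$
If all $|y_k|\le\delta_0$, the reverse inequality holds with $+C_1\eta$ in both places.

### D. Proof of Theorem 2

Fix a small $\eta$, an integer $n_0\ge\eta^{-2}$ and $K>0$.

*1) Convergence of the noise.* For $n\le n_0$ and $0\le r\le K$, let $B_n^\nu(r)=L\,b_n(Lr)$. These are martingales with $\mathbb E|B_n^\nu(r)|^2=r$. The predictable covariations of $B_n^\nu$ with $B_{n'}^\nu$ and with $\overline{B_{n'}^\nu}$ are
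$$\frac1L\int_{(0,Lr]}e^{\mathrm i(n\pm n')\omega u}\,\big(du+dM(u)\big).$$

By (14) and (15), $\mathbb E|M(u)|\to0$ for each $u$. Since $N$ is monotone, $\mathbb E\sup_{[0,1]}|M|\to0$. Integrating by parts on unit intervals shows that the $dM$ contribution vanishes in $L^1$. The covariations therefore converge to those of $(B_n)$.

The expected Lindeberg sum is
$$\frac K{c^2}\,\mathbb E\big[(1-\hat Z_1)^2;\ |1-\hat Z_1|>\epsilon\nu/L\big],$$
which tends to $0$. By the martingale functional central limit theorem [16, Sec. VIII.3], $(B_n^\nu)_{n\le n_0}$ converges in law to $(B_n)_{n\le n_0}$.

Let $\beta_\nu=\max_{n\le n_0}\sup_r|B_n^\nu(r)|$. The variables $|B_n^\nu(K)|^2$ converge in law and have the same mean as their limit, so they are uniformly integrable. Applying Doob's inequality to the submartingales $(|B_n^\nu|-a)^+$, for large $a$, shows that $\beta_\nu^2$ is uniformly integrable too.

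*2) Converse.* Take any sequence $\nu\to\infty$ and any admissible processes with $\bar\Delta<\infty$. Let $H=KL$, with $\mathcal K$ as in Lemma 2. Recall that $\langle X_kJ_k\rangle\le\mathcal E$ and $\langle z_k\rangle\le C\mathcal E$. By (22), there is a constant $C_2$ such that
$$L^2(\bar\Delta_{\rm D}-A^*)\ge\frac{\mathbb E\Psi_\nu}K-C_1\eta,$$
where
$$\Psi_\nu=L\sum_{\mathcal K}\big[(1-C_2\eta)X_kJ_k+\eta z_k\big]+2\,\mathrm{Re}\sum_{n\le n_0}\alpha_n\int_0^Ke^{-\mathrm in\omega\varphi(Lr)}\,dB_n^\nu(r).$$
By (21), there is a constant $C'=C'(K,n_0,\eta)$ such that
$$\Psi_\nu\ge\frac\eta2L\sum_{\mathcal K}z_k-C'(1+\beta_\nu^2).\tag{23}$$

By Skorokhod's representation theorem, we may assume that $B^\nu\to B$ uniformly almost surely. The arrivals are attached to $B^\nu$ through their conditional laws. We claim that, pathwise,
$$\liminf\Psi_\nu\ge\inf_\psi\mathcal S(\psi),\qquad\text{with }\Lambda=(1-C_2\eta)\gamma p^2.\tag{24}$$

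It suffices to consider a subsequence along which $\Psi_\nu$ converges to a finite limit. By (23), $L\sum_{\mathcal K}z_k$ is bounded along it. If $\mathcal K$ is empty infinitely often, then $\varphi$ is constant on $(0,H]$ for those $\nu$, and (24) follows by taking a limit point of $\varphi$ modulo $p$.

Otherwise,
$$|y_{k-l}|=O\big(\theta^{-l/2}L^{-1/2}\big)\qquad\text{uniformly in }k\in\mathcal K,\ l\ge0.\tag{25}$$
In particular, every inter-arrival interval meeting $(0,H)$ has length $p+O(L^{-1/2})$.

Let $\psi^\nu(r)$ be the step function that is congruent to $\varphi(Lr)$ modulo $p$, starts in $[0,p)$, and jumps by $y_k$ at $t_{k-1}/L$. By the Cauchy–Schwarz inequality, its variation over an interval of length $r$ is $O(\sqrt{r+1/L})$. Along a further subsequence, $\psi^\nu$ converges uniformly, with bounded variation, to a continuous path $\psi$. By (20), the noise terms of $\Psi_\nu$ converge to those of $\mathcal S(\psi)$.

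It remains to bound the energy from below. Choose $j=I_k(p+v)$ in (11), where $|v|\le\delta_0$. This gives
$$J_k\ge\Phi(v)-v\Phi'(v)+\sum_l\big(q_l(p)-q_l(p+v)\big)y_{k-l}.\tag{26}$$
By (10), the coefficients of $y_{k-l}$ are $O(\theta^{2l}|v|)$, and they sum to $\Phi'(v)=\gamma v+o(v)$.

Fix $0\le r_1<r_2\le K$ and a real number $a$. Put $v=a/L$ and sum (26) over the $k\in\mathcal K$ with $t_{k-1}/L\in[r_1,r_2)$. There are $(1+o(1))L(r_2-r_1)/p$ such indices. By (25), replacing each $y_{k-l}$ by $y_k$ changes the sum only through boundary terms of total size $O(L^{-3/2})$. Hence
$$\liminf L\sum J_k\ge-\frac{\gamma a^2(r_2-r_1)}{2p}+\gamma a\big(\psi(r_2)-\psi(r_1)\big).$$
We optimize over $a$, and use $J_k\ge0$ and $X_k\to p$, to obtain
$$\liminf L\sum X_kJ_k\ge\frac{\gamma p^2}2\cdot\frac{(\psi(r_2)-\psi(r_1))^2}{r_2-r_1}.$$
Sum this over a partition of $[0,K]$ and take the supremum over partitions. It follows that $\psi\in H^1$ and
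$$\liminf L\sum_{\mathcal K}X_kJ_k\ge\frac{\gamma p^2}2\int_0^K\dot\psi^2.$$
This proves (24).

By (23), the negative parts of $\Psi_\nu$ are uniformly integrable. Fatou's lemma gives $\liminf\mathbb E\Psi_\nu\ge-F(K)$. Letting $K\to\infty$,
$$\liminf_{\nu\to\infty}L^2\big(\Delta^*(\nu)-A^*\big)\ge-(1-C_2\eta)^{-1/3}\kappa_{n_0}(\gamma p^2)-C_1\eta.\tag{27}$$

*3) Achievability.* Now take $\Lambda=(1+C_1\eta)\gamma p^2$ in (5). Call $\psi$ a *loop* if $\psi(0)=0$ and $\psi(K)\in p\mathbb Z$.

After a shift by a multiple of $p$, any path on $[1,K-1]$ extends to a loop by two linear pieces with slopes at most $p$ in absolute value. The action of these pieces is bounded by a random variable whose mean does not depend on $K$. Also, countably many piecewise linear loops are dense among all loops in $H^1$. By (6) and monotone convergence, there are a large $K$ and a finite family $\mathcal F$ of piecewise linear loops such that
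$$\mathbb E\min_{\psi\in\mathcal F}\mathcal S(\psi)\le-\big(\kappa_{n_0}(\Lambda)-\eta\big)K.\tag{28}$$

Let $k_0=\lceil KL/p\rceil$. Divide time into frames of length $k_0p$, using an independent uniform origin. In each frame, with time measured from its start, the sensor does the following.

- It computes $B^\nu$ on $[0,K]$ without its last jump. This needs only the decision epochs inside the frame.
- It selects a loop $\psi\in\mathcal F$ that minimizes (5) for this noise.
- If $\psi(K)=k_1p$, it sends updates at the times
$$t_k=kp+\psi\Big(\frac{Kk}{k_0-k_1}\Big),\qquad 1\le k\le k_0-k_1.$$

The last update falls at the end of the frame. For large $\nu$ this process is admissible, and $|y_k|\le\delta$ for a deterministic $\delta=O(1/L)$. The sequence $y_k$ changes value a bounded number of times per frame.

We first compute its energy. When all $|y_k|\le\delta$, the maximizer in (11) lies between $I_k(p+\delta)$ and $I_k(p-\delta)$, and so does $I_k$. Thus $W_k-W_k^\circ$ depends only on those $y_{k-l}$ with $I_k(p+\delta)\le l<I_k(p-\delta)$, and it is 1-Lipschitz in each of them. For a constant sequence $y\equiv v$, we have $J_k=\Phi(v)$. By (10),
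$$|J_k-\Phi(y_k)|\le C\delta\sum_l\theta^{2l}|y_{k-l}-y_k|.$$
Over one frame, these errors sum to $O(L^{-2})$, and so do the squared differences in (13). Therefore
$$L\sum_{\text{frame}}e_k=\frac{\gamma p^2}2\int_0^K\dot\psi^2+o(1).$$

We next compute its noise. For each fixed $\psi\in\mathcal F$, we have $\varphi(Lr)=\psi(r)+O(1/L)$ modulo $p$. By (14),
$$L\int_{\text{frame}}e^{\mathrm in\omega(u-\varphi(u))}\,dY(u)-\int_0^Ke^{-\mathrm in\omega\psi}\,dB_n^\nu\ \longrightarrow\ 0\quad\text{in mean square}.$$
Since $\mathcal F$ is finite, the same holds for the selected loop. The omitted jump tends to zero in probability and is bounded by $2\beta_\nu$. By part 1, the expected action of the selected loop therefore converges to the left side of (28).

The reverse form of (22) now gives
$$\limsup_{\nu\to\infty}L^2\big(\Delta^*(\nu)-A^*\big)\le-(1+C_1\eta)^{-1/3}\kappa_{n_0}(\gamma p^2)+(C_1+1)\eta.\tag{29}$$

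*4) The constant.* Lemma 1 with a fixed small $\eta$, and Lemma 2 with $n_0=0$, give
$$\bar\Delta_{\rm D}-A^*\ge\mathcal E/2-C\big(L^{-2}+L^{-1}\sqrt{\mathcal E}\big)\ge-CL^{-2}.$$
Together with (29), this bounds $\kappa_{n_0}(\gamma p^2)$ uniformly in $n_0$, so $\kappa<\infty$. Letting $n_0\to\infty$ and then $\eta\to0$ in (27) and (29) proves (7).

To prove (8), take $n_0=n$ and cut time into slots of length $r$. On each even slot, hold $\psi$ at a value that minimizes the $n$-th noise term. That term then has mean $-|\alpha_n|\sqrt{\pi r}$.

The minimizing values are independent and uniform modulo $2\pi/(n\omega)$. On each odd slot, move linearly to the nearest minimizing value for the next slot. The mean squared displacement is $\pi^2/(3n^2\omega^2)$.

This path depends only on the increments of $B_n$ over the even slots, so all other noise terms have mean zero. This proves (8).

Consequently $\kappa>0$ if some $\alpha_n\ne0$, and plainly $\kappa=0$ otherwise. Since $\Pr\{W_k^*=0\}=1-q_0>1/2$, the characteristic function of $W_k^*$ never vanishes. Hence all the $\alpha_n$ vanish exactly when $\mathbb Ee^{-\mathrm in\omega S_k}=0$ for all $n\ge1$, that is, when $S_k$ modulo $p$ is uniform. ∎

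### E. Proof of Proposition 2

For Poisson decisions, $L=\nu^{1/3}$. The schedule of Appendix D uses notice $k_0p\le KL+p$, which proves the second statement.

For the first, let the notice be $H=o(L)$. We may assume $H\ge p$. Let $t_-$ be the last arrival at or before $-H$. It is independent of $b_n(H)$, so $\mathbb E[e^{-\mathrm in\omega t_-}b_n(H)]=0$. Subtracting this term in (20) gives
$$H|\mathcal P_n|\le2n\omega\,\mathbb E\Big[\sup_{[0,H]}|b_n|\cdot\sum d_k\Big],$$
where the sum is over the intervals $(t_{k-1},t_k]$ that meet $(-H,H]$.

The first term of this sum has second moment $\langle X_kd_k^2\rangle\le C\mathcal E$. The rest of the sum has second moment at most $CH^2\mathcal E$, as in (21). Hence, for each fixed $n$,
$$|\mathcal P_n|\le Cn\sigma\sqrt{H\mathcal E}=o(L^{-1})\sqrt{\mathcal E}.$$
Insert this in (22) and minimize over $\mathcal E\ge0$. We obtain $\liminf L^2(\bar\Delta_{\rm D}-A^*)\ge-C_1\eta$ for every small $\eta>0$. ∎

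### F. Proof of Theorem 3

Rescale time so that $\mu=1$. We realize the services by a Poisson clock of rate $1$. Each tick completes the update in service, if there is one.

*1) Periodic decisions.* Let $b=1/(10\nu)$ be large and let $n=\lceil3b\rceil$. Choose a schedule $t$ with $a_t(0)\le a^*+e^{-b}$, and let $u$ be its last arrival at or before $-b$.

Form a pattern consisting of one update at $\max(u,-2b)$ and the first $n$ arrivals of $t$ in $(-b,0]$, or all of them if there are fewer. Repeat this pattern before every decision. Run this system and the schedule $t$ with the same clock, and consider the event that:

- the repeated system is empty just before $-2b$;
- each of $(-2b,-b]$ and $(-b,0]$ contains a tick;
- $(-b,0]$ contains at most $n$ ticks.

On this event, the repeated system holds no more updates at time $-b$ than the original one. The retained updates therefore depart no later. The original system delivers none of the discarded later updates by time $0$, and the repeated system has delivered its first update by then. So the repeated system has no larger age at time $0$.

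If the first condition fails, then for some $j\ge1$ there are fewer than $j(n+1)$ ticks in $(-10bj,-2b)$. By Chernoff bounds, the whole event fails with probability at most $Ce^{-b/C}$.

Suppose that the repeated system has age above $10bi+2b$, where $i\ge1$. Then for some $j\ge i$ there are fewer than $(j+1)(n+1)\le7bj$ ticks in $(-10bj,0]$. Chernoff bounds show that its age has second moment at most $Cb^2$.

The Cauchy–Schwarz inequality now gives $\Delta^*_{\rm per}(\nu)\le a^*+e^{-b}+Cbe^{-b/C}$, which implies the first bound.

*2) Poisson decisions.* Let $d=2(a^*+1)$. Choose $n$ so that an interval of length $3d$ contains at most $n$ ticks with probability at least $1/2$. We claim that there is an $\epsilon_0>0$ such that
$$a_t(0)+a_t(s)\ge2a^*+\epsilon_0\qquad\text{for all }t\text{ and all }s\in[d,2d].\tag{30}$$
Both terms are at least $a^*$, so it suffices to show that one of them is at least $a^*+\epsilon_0$.

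Suppose first that $t$ has at least $n$ arrivals in $[-d,0]$. With probability at least $1/2$, nothing generated after time $0$ is delivered by time $s$. Thus $a_t(s)\ge d/2=a^*+1$.

We may now assume that $t$ has fewer than $n$ arrivals in $[-d,0]$ and that $a_t(0)\le d/2$. By Markov's inequality, $\Delta(0)\le d$ with probability at least $1/2$, and in that case fewer than $n$ updates are present at time $0$. For $\delta\le1/4$, it follows that fewer than $n$ are present at time $-\delta$ with probability at least $1/2-\delta\ge1/4$.

Define
$$\chi(\delta)=\frac\delta8\Pr\{\mathrm{Poisson}(\delta/2)\ge n\},\qquad \delta_1=\frac14,\qquad \delta_{i+1}=\frac{\chi(\delta_i)}{2d}.$$
One of the $n$ intervals $(-\delta_i,-\delta_{i+1}]$, $1\le i\le n$, contains no arrival. We modify $t$ in two steps.

First, delete the arrivals in $(-\delta_{i+1},0]$. This changes $\Delta(0)$ only if that interval contains a tick, and then by at most $\Delta(-\delta_{i+1})+\delta_{i+1}$. The latter variable is independent of those ticks, and equals $\Delta(0)$ when there is none. Its mean is therefore at most $e^{1/4}a_t(0)\le d$. So the deletion costs at most $d\,\delta_{i+1}=\chi(\delta_i)/2$.

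Second, insert one update at $-\delta_i/2$. This never increases the age at time $0$. It lowers that age by at least $\delta_i/2$ if fewer than $n$ updates are present at $-\delta_i$ and $(-\delta_i/2,0]$ contains at least $n$ ticks. The expected gain is at least $\chi(\delta_i)$.

Thus $a^*\le a_t(0)-\chi(\delta_n)/2$, which proves (30).

Finally, the inter-decision time that follows a typical Poisson decision lies in $[d,2d]$ with probability $e^{-\nu d}-e^{-2\nu d}$. Averaging (30) over pairs of consecutive decisions gives, for every admissible process,
$$\bar\Delta_{\rm D}\ge a^*+\frac{\epsilon_0}2\big(e^{-\nu d}-e^{-2\nu d}\big).$$
This implies the second bound. ∎
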